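# Augmented Wavelet Mapping Correlation for Independence Testing: Optimal Type II Error and Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) test independence by permuting the Multi-level Wavelet Mapping Correlation (MWMC). For Lipschitz densities they bound the type II error by $O(1/n)$, with a constant exponential in the number $l$ of levels. We prove exponential bounds that hold for every distribution and every $l\le\infty$. A variant of their test, which also correlates the squared wavelet mappings, has the minimax sample complexity among all tests, up to an absolute constant. This holds jointly in the signal strength $\rho$, the regularizer $\kappa$, the level $l$ and both error probabilities. The original test does not have this property. In a broad asymptotic regime we also find the exact constant and show that the variant attains it. The constant has a phase transition at $\rho=6\kappa$.

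## Introduction

Dependence between two variables can be measured by the largest correlation between functions of them (Rényi 1959). Several tests search for it with functions at many resolutions (Zhang 2019; Gorsky and Ma 2022). Ren et al. (2023) use wavelets up to level $l$, regularize the variances by $\kappa$, and calibrate the largest empirical correlation with $B$ random permutations. Their main result, Theorem 5, concerns this Wavelet Independence Test (WIT). For a Lipschitz density, sufficiently large $l$, and MWMC equal to $\rho$, it states that

$$P(\text{Type II error})\le \frac{2^{2l+9}B}{n\kappa^2\rho^2}+4e^{-n\kappa^4\rho^2/24^2+2l+3}.\tag{1}$$

Sharper tools for a single permuted sum are available. Albert (2019) proves a Bernstein inequality and applies it to independence testing. Polaczyk (2023) proves a Bennett inequality. Barber (2024) obtains the asymptotically correct variance constant, and Freidling (2026) gives Bennett versions of her bounds. With a union bound, such tools make (1) exponential, at a cost in sample size that is linear in $l$. We show that this cost is avoidable, and that no analysis of WIT itself can give the optimal bound.

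Permutation tests of independence are known to be minimax for $L^2$ separation over smoothness classes (Berrett, Kontoyiannis, and Samworth 2021; Kim, Balakrishnan, and Wasserman 2022). Those results do not cover separation in MWMC. The closest exact constants are for permutation scans in two-sample and anomaly detection problems (Rohde 2011; Arias-Castro et al. 2018), and for testing counts against a known null (Kotekal, Chhor, and Gao 2024). In our problem both marginals are unknown and arbitrary.

Put $N=\min\{2^{l+1},1/\kappa\}$. We make the following contributions.

- We replace (1) by an exponential bound that needs no density, does not grow with $B$, and remains valid at $l=\infty$.
- We introduce an augmented test, WIT⁺. It reaches level $\alpha$ and type II error $\beta$ with a sample size of order
$$\frac{\log(N/\alpha)}{\kappa\rho\log(1+\rho/\kappa)}+\frac{\log(1/\beta)}{\rho\min\{\rho,\kappa\}}.\tag{2}$$
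We prove a matching lower bound for all tests.
- We determine the leading constant. For example, if $\alpha,\beta$ are fixed, $N\to\infty$ and $\rho\le6\kappa$, then $(4+o(1))\rho^{-2}\log N$ samples are necessary for any test and sufficient for WIT⁺.
- We show that the error exponent of WIT can be smaller than that of WIT⁺ by a factor of order $\min\{1/\rho,1/\kappa\}$.

After the preliminaries we define the statistic, bound the errors of its permutation test, and give the algorithm. We then compare the test with all other tests. The proofs are in the Appendix.

## Preliminaries

### Hypothesis Testing

We observe $n\ge2$ i.i.d. pairs $(x_p,y_p)$ from a law $P$ on $[-1,1]^2$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ under every product law. Its type II error at a dependent law $P$ is the probability that it does not reject.

Throughout, $0<\kappa\le0.1$ and $l\in\{0,1,\dots,\infty\}$, so $N\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate dependence on a parameter.

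### Wavelet Analysis

We use the dictionary of Ren et al. (2023). Let $\phi(x)=(1-|x|)_+$ and $\psi(x)=\phi(2x+1)-\phi(2x-1)$. Level $0$ consists of the functions $\phi(x-m)$, and level $j+1$ of the wavelets $\psi(2^jx-m)$, where $m\in\mathbb Z$ and $j\ge0$. Let $\mathcal F_l$ contain the functions of level at most $l$ that do not vanish identically on $[-1,1]$. All are bounded by $1$ in absolute value, and $|\mathcal F_l|\le2^{l+2}$.

### Rate Functions

Let $h(z)=(1+z)\log(1+z)-z$, and for $t>0$ define

$$G(t)=\kappa t\log\Big(1+\frac t\kappa\Big),\qquad H(t;V,M)=\frac V{M^2}h\Big(\frac{Mt}V\Big),\qquad I_\kappa(t)=\inf_{u>0}u^2h\Big(\frac{t(u+\kappa)}{u^2}\Big).$$

We use the following standard facts freely. We have $\frac z2\log(1+z)\le h(z)\le z\log(1+z)$. The ratio $h(z)/z$ increases and $h(z)/z^2$ decreases, so $H$ decreases in $V$ and in $M$. Also $H(t;\zeta V,\zeta M)=H(t;V,M)/\zeta$. Replacing $t$ by $\theta t$, with $\theta\le1$, multiplies each of $G,H,I_\kappa$ by at least $\theta^2$.

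**Lemma 1. (Properties of $I_\kappa$).**

1. *$G/2\le I_\kappa\le4G$ and $I_\kappa/2\le I_{\kappa/2}\le I_\kappa$.*
2. *$I_\kappa(t)\le t^2/2$, with equality if and only if $t\le6\kappa$.*
3. *For $\eta,\theta\in(0,1]$,*
$$H\big(t;(1-\theta+\eta)^2,(\theta+\eta)/\kappa\big)\ge(1+2\eta)^{-2}I_\kappa(t).$$
*Moreover, restricting the infimum in $I_\kappa$ to $u\in[\eta\kappa/2,2\kappa/\eta]$ increases it by a factor of at most $(1+2\eta)^2$.*

## Augmented Wavelet Mapping Correlation

### MWMC Criterion

**Definition 1. (MWMC; Ren et al. 2023).**
$$\rho_l(P)=\sup_{f,g\in\mathcal F_l}\frac{|\mathrm{Cov}(f(x),g(y))|}{\sqrt{\mathrm{Var}f(x)+\kappa}\,\sqrt{\mathrm{Var}\,g(y)+\kappa}}.$$

This criterion defines the alternatives in all our results. Only the test statistic changes.

### Augmented Statistic

For $a\in\mathbb R^n$ write $\|a\|^2=n^{-1}\sum_pa_p^2$. Let $\bar f$ and $v_f$ be the mean and variance of $f$ under the empirical law of the $x_p$. Put $\kappa_n=\kappa(n-1)/n$ and

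$$a_f=\Big(\frac{f(x_p)-\bar f}{\sqrt{v_f+\kappa_n}}\Big)_{p\le n}.$$

Define $v_g$ and $b_g$ in the same way from the $y_p$. These vectors are centered, have norm at most $1$, and have entries bounded by $3/\sqrt\kappa$. For such a vector set

$$a^\circ=\frac{\sqrt\kappa}6\big(a_p^2-\|a\|^2\big)_{p\le n}.$$

Centering does not increase $\|\cdot\|$, so the bound on the entries gives

$$\|a^\circ\|\le\|a\|,\qquad\|a^\circ\|_\infty\le\|a\|_\infty,\qquad\|a^\circ-b^\circ\|\le\|a-b\|.\tag{3}$$

**Definition 2. (Augmented Empirical MWMC).** *With $Z(a,b)=n^{-1}\sum_pa_pb_p$, let*
$$\widehat\rho_l=\sup_{f,g\in\mathcal F_l}|Z(a_f,b_g)|,\qquad T=\max\Big\{\widehat\rho_l,\ \sup_{f,g\in\mathcal F_l}|Z(a_f^\circ,b_g^\circ)|\Big\}.$$

The choice of $\kappa_n$ makes $\widehat\rho_l$ exactly the estimator of Ren et al. Under dependence, one empirical correlation can have variance of order $1/(n\kappa)$. In that case the squared mappings are strongly correlated, and the second term of $T$ detects this. Correlation of squares is a familiar sign of dependence in independent component analysis (Hyvärinen, Hoyer, and Inki 2001).

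**Theorem 1. (Bound on the Observed Statistic).** *If $\rho_l(P)\ge\rho>0$ and $0<\eta<1$, then*
$$P\big(T\le(1-\eta)\rho\big)\le9e^{-c\eta^2n\rho\min\{\rho,\kappa\}},\qquad P\big(\widehat\rho_l\le(1-\eta)\rho\big)\le9e^{-c\eta^2n\kappa\rho^2}.$$

## Permutation Tests for Augmented MWMC

### Notations and Definitions

For a permutation $\sigma$, put $Z_\sigma(a,b)=n^{-1}\sum_pa_{\sigma(p)}b_p$. Let $T_\sigma$ be $T$ with $Z_\sigma$ in place of $Z$. This is the statistic of the sample $(x_{\sigma(p)},y_p)_{p\le n}$. We write $P_\sigma$ for probability over a uniform $\sigma$ with the data fixed.

**Procedure:** WIT⁺ draws $B\ge1/\alpha-1$ independent uniform permutations. It rejects when
$$\frac{1+\#\{1\le i\le B:T_{\sigma_i}\ge T\}}{B+1}\le\alpha.\tag{4}$$
WIT does the same with $\widehat\rho_l$.

**Type I error:** Under independence the $B+1$ statistics are exchangeable, so both tests have level $\alpha$ (Hemerik and Goeman 2018).

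### Bound on Type II Error

We first control one pair of mappings.

**Lemma 2. (Permuted Correlations).** *Let $a,b\in\mathbb R^n$ be centered and let $t>0$.*

1. *If $\|a\|\|b\|\le\epsilon$ and $\|a\|_\infty\|b\|_\infty\le18/\kappa$, then*
$$P_\sigma(|Z_\sigma(a,b)|\ge t)\le2\exp\Big\{-\frac{n\kappa t}{72}\log\Big(1+\frac t{\kappa\epsilon^2}\Big)\Big\}.$$
2. *Suppose $\|a\|,\|b\|\le1$ and $\|a\|_\infty,\|b\|_\infty\le3/\sqrt\kappa$. For $\xi\in(0,1]$, put $V=\|a\|^2\|b\|^2+\xi$ and $M=\|a\|_\infty\|b\|_\infty+15/\sqrt\kappa$. Then*
$$P_\sigma(|Z_\sigma(a,b)|\ge t)\le2e^{-nH(t;V,M)}+2e^{-c\xi^2n\kappa/\log n}.$$

Up to constants, part 1 is Polaczyk's inequality. Part 2 uses the martingale of Waudby-Smith and Ramdas (2020) and Barber (2024). We need it to retain the leading constants of both the variance and the range.

Next we show that only about $N$ mappings are distinguishable on any sample, however many levels there are. Call $f$ *$\eta$-heavy* if $|\bar f|>\eta$.

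**Lemma 3. (Effective Size of the Dictionary).** *For every sample and all $\epsilon,\eta\in(0,1)$, there is $\mathcal A\subset\mathcal F_l$ such that each $a_f$ is within distance $\epsilon$ of some $a_{f'}$ with $f'\in\mathcal A$. The set $\mathcal A$ has at most $CN(\log(2N)/\epsilon)^C$ members, and at most $C\eta^{-4}(\log(2N)/\epsilon)^C$ of them are $\eta$-heavy.*

**Theorem 2. (Bound on the Permuted Statistic).** *For every sample and every $t>0$,*
$$P_\sigma(T_\sigma\ge t)\le N^Ce^{-cnG(t)}.\tag{5}$$
*Now fix $\delta\in(0,1)$ and $K>0$. Consider a sequence of parameters with $N\to\infty$, $\log(1+t/\kappa)=o(\log N)$ and $\liminf nG(t)/\log N>0$. Eventually, for every sample,*
$$P_\sigma(T_\sigma\ge t)\le\sum_{j=0}^2N^{2-j+\delta}\exp\{-(1-\delta)nI_{\kappa/2^j}(t)\}+N^{-K}.\tag{6}$$

Theorems 1 and 2 yield our replacement for (1).

**Theorem 3. (Bound on Type II Error).** *Let $P$ be any law on $[-1,1]^2$ with $\rho_l(P)\ge\rho>0$. For all $n\ge2$, $\alpha\in(0,1)$ and $B\ge1/\alpha-1$, WIT⁺ satisfies*
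$$P(\text{Type II error})\le9e^{-cn\rho\min\{\rho,\kappa\}}+\frac{N^C}\alpha e^{-cn\kappa\rho\log(1+\rho/\kappa)}.\tag{7}$$
*WIT satisfies the same bound with $\kappa\rho^2$ in place of $\rho\min\{\rho,\kappa\}$.*

To guarantee error $\beta$, bound (1) requires a sample size of order
$$\frac{4^lB}{\beta\kappa^2\rho^2}+\frac{l+\log(1/\beta)}{\kappa^4\rho^2}.$$
When $\rho\le\kappa$, for instance, bound (7) requires only order $\rho^{-2}\log(N/(\alpha\beta))$.

## Algorithm

**Algorithm 1: Augmented Wavelet Independence Test (WIT⁺)**

**Input:** the sample and $\alpha,B,l,\kappa$.

1. Compute $a_f,a_f^\circ,b_g,b_g^\circ$ for all $f,g\in\mathcal F_l$.
2. Compute $T$ from Definition 2.
3. Draw $\sigma_1,\dots,\sigma_B$ and compute each $T_{\sigma_i}$.
4. Reject independence if (4) holds.

**Computational Complexity:** Each permutation takes two matrix products, where WIT takes one. The running time remains $O(B4^ln)$.

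**Parameter Selection:** The test does not use $\rho$ or $\beta$. Once $2^{l+1}\ge1/\kappa$, further levels cannot worsen (7), although they cost time. For data with $d$ binary digits after the point, all levels above $d$ vanish on the sample, so $l=\infty$ is the same as $l=d$.

## Performance Evaluation

Our evaluation is theoretical. Say that a level-$\alpha$ test *succeeds* if its type II error is at most $\beta$ at every $P$ with $\rho_l(P)\ge\rho$. Let $n^*$ be the smallest sample size at which some test succeeds. Let $n^+$ be the smallest integer such that WIT⁺ succeeds for all $n\ge n^+$ and all $B\ge1/\alpha-1$. Clearly $n^*\le n^+$.

### Optimal Sample Complexity

**Theorem 4. (Minimax Optimality).** *For all $\rho,\kappa,\alpha,\beta\in(0,0.1]$ and $0\le l\le\infty$, both $n^*$ and $n^+$ lie between $c$ and $C$ times the quantity (2).*

### Exact Constant

**Theorem 5. (Exact Sample Complexity).** *Consider any sequence of parameters as in Theorem 4 such that*
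$$N\to\infty,\qquad\log(1/\alpha)=O(\log N),\qquad\log(1/\beta)\log(e+\rho/\kappa)=o(\log N).$$
*Then $n^*\sim n^+\sim n_0$, where*
$$n_0=\max_{j\in\{0,1,2\}}\frac{\log(N^{2-j}/\alpha)}{I_{\kappa/2^j}(\rho)}.$$

If $\log(1/\alpha)=o(\log N)$, Lemma 1 gives
$$n^*\sim n^+\sim\frac{2\log N}{I_\kappa(\rho)}.$$
The right side equals the Gaussian value $4\rho^{-2}\log N$ exactly when $\rho\le6\kappa$. Beyond that point the hardest alternatives involve rare cells with Poisson tails, and the right side is strictly larger. The terms $j=1,2$ come from marginals concentrated at one peak of a wavelet, which doubles the largest absolute value of the centered mapping.

The lower bounds in Theorems 4 and 5 also hold if the alternatives must have Lipschitz densities, with no restriction on the Lipschitz constant.

### Comparison with WIT

**Proposition 1. (WIT Is Not Optimal).** *For every finite $l$ and $0<\rho\le0.1$, there is a law $P$ with $\rho_l(P)=\rho$ at which WIT, with any $B$, satisfies*
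$$\limsup_{n\to\infty}-\frac1n\log P(\text{Type II error})\le17\kappa\rho^2.$$

Thus the exponent $\kappa\rho^2$ given for WIT in Theorem 3 has the correct order.

## Conclusion

We have found the sample complexity of detecting a given MWMC, up to absolute constants in all five parameters and exactly in the regime of Theorem 5. A permutation test that costs twice as much as WIT attains it. We have not optimized the constants in Theorem 3 or run experiments. The exact constant when $\beta$ is polynomially small in $N$ remains open.

## Appendix

Besides the classical inequalities of Bernstein, Chernoff and Pinsker, we use three published results.

**(A)** (Carlen, Lieb, and Loss 2006.) For nonnegative numbers $w_{pq}$ and a uniform permutation $\sigma$,
$$\mathbf E\prod_pw_{p\sigma(p)}\le\prod_p\Big(\frac1n\sum_qw_{pq}^2\Big)^{1/2}.$$

**(B)** (Freedman 1975.) Let $S$ be a sum of martingale differences bounded by $M$, and let $\langle S\rangle$ be the sum of their conditional variances. Then $P(S\ge s,\langle S\rangle\le V)\le e^{-H(s;V,M)}$.

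**(C)** (van der Vaart and Wellner 1996, Theorem 2.6.7.) Let $\mu$ be a probability measure and $0<r<1$. A VC-subgraph class of index $d$ with envelope $F$ is covered by $C_dr^{-2(d-1)}$ balls of radius $r\|F\|_{L^2(\mu)}$ in $L^2(\mu)$.

### Proof of Lemma 1

The substitution $u=\kappa(1-\theta)/\theta$ gives
$$u^2h\big(t(u+\kappa)/u^2\big)=H\big(t;(1-\theta)^2,\theta/\kappa\big)=:H_\theta.\tag{8}$$

*Part 1.* Taking $u=\kappa$ gives $I_\kappa\le4G$. For every $u$, the left side of (8) is at least $\frac t2(u+\kappa)\log(1+t/(u+\kappa))\ge G(t)/2$. The comparison with $I_{\kappa/2}$ follows from (8) and the monotonicity and scaling of $H$.

*Part 2.* With $z=t/u$,
$$I_\kappa(t)=t^2\inf_{z>0}z^{-2}h(z+z^2\kappa/t).$$
As $z\to0$, we have $h(z+z^2\kappa/t)=z^2/2+(\kappa/t-1/6)z^3+O(z^4)$. Hence $I_\kappa(t)\le t^2/2$, strictly if $t>6\kappa$.

For $0\le\lambda<3$,
$$h(s)\ge\lambda s-(e^\lambda-1-\lambda)\ge\lambda s-\frac{\lambda^2}{2(1-\lambda/3)}.$$
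Taking $\lambda=z/(1+z/3)$ gives $h(z+z^2/6)\ge z^2/2$. This proves equality when $t\le6\kappa$.

*Part 3.* Let $\theta'=(\theta+\eta)/(1+2\eta)$, so that $1-\theta+\eta=(1+2\eta)(1-\theta')$. Monotonicity and scaling give
$$H\big(t;(1-\theta+\eta)^2,(\theta+\eta)/\kappa\big)\ge(1+2\eta)^{-2}H_{\theta'}.$$
This proves the first claim. For $\theta<1$ the left side is at most $H_\theta$, and $\theta'$ corresponds to a value $u\in[\eta\kappa/2,2\kappa/\eta]$. This proves the second. ∎

### Proof of Theorem 1

Note that $\rho\le1$. For $f,g\in\mathcal F_l$ put
$$U=\frac{f(x)-\mathbf Ef(x)}{\sqrt{\mathrm{Var}f(x)+\kappa}},\qquad W=\frac{g(y)-\mathbf Eg(y)}{\sqrt{\mathrm{Var}\,g(y)+\kappa}}.$$
These variables have variance at most $1$ and are bounded by $2/\sqrt\kappa$. Choose $f,g$ with $|\mathbf EUW|\ge(1-\eta/4)\rho$. Changing the sign of $f$ affects neither statistic, so assume $\mathbf EUW>0$. Bars denote sample means.

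By Bernstein's inequality, outside an event of probability $8e^{-c\eta^2n\min\{\rho,\kappa\}}$,
$$|\bar U|,|\bar W|\le\frac{\sqrt{\eta\rho}}4,\qquad|\overline{U^2}-\mathbf EU^2|,\ |\overline{W^2}-\mathbf EW^2|\le\frac\eta{16}.\tag{9}$$
We have $U_p=\bar U+\lambda_fa_{f,p}$, where $\lambda_f^2=(v_f+\kappa_n)/(\mathrm{Var}f(x)+\kappa)$. Under (9), $\lambda_f^2\le1+\eta/16$. The same holds for $g$. Let $\tau=\mathbf EU^2W^2$.

Since $|UW|\le4/\kappa$, Bernstein's inequality gives $\overline{UW}\ge(1-\eta/2)\rho$ except with probability
$$\exp\{-c\eta^2n\rho^2/(\tau+\rho/\kappa)\}.\tag{10}$$
Together with (9), this implies
$$\widehat\rho_l\ge\frac{\overline{UW}-\bar U\bar W}{\lambda_f\lambda_g}\ge\frac{1-9\eta/16}{1+\eta/16}\rho>(1-\eta)\rho.$$
Always $\tau\le4/\kappa$, which proves the claim for $\widehat\rho_l$. If $\tau\le648(1+\rho/\kappa)$, then (10) also proves the claim for $T$.

Suppose $\tau>648(1+\rho/\kappa)$. Since $0\le U^2W^2\le16/\kappa^2$, the multiplicative Chernoff bound gives $\overline{U^2W^2}\ge\tau/2$ except with probability $e^{-n\tau\kappa^2/128}\le e^{-n\kappa\rho}$. Under (9), $U_p^2\le3a_{f,p}^2+1$ and $W_p^2\le3b_{g,p}^2+1$. Therefore
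$$\overline{a_f^2b_g^2}\ge\frac{\tau/2-7}9>1+\frac{36\rho}\kappa.$$
It follows that $T\ge Z(a_f^\circ,b_g^\circ)\ge\frac\kappa{36}\big(\overline{a_f^2b_g^2}-1\big)>\rho$. ∎

### Proof of Lemma 2

*Part 1.* Let $(z_{pq})$ be an array with total sum zero, $|z_{pq}|\le M_0$ and $n^{-1}\sum z_{pq}^2\le V_0$. Put $S_0=\sum_pz_{p\sigma(p)}$. For $\lambda>0$, (A) and $\log w\le w-1$ give
$$\log\mathbf Ee^{\lambda S_0}\le\frac1{2n}\sum_{p,q}(e^{2\lambda z_{pq}}-1)\le\frac{V_0}{2M_0^2}\big(e^{2\lambda M_0}-1-2\lambda M_0\big).$$
Optimizing over $\lambda$,
$$P_\sigma(S_0\ge s)\le e^{-H(s;V_0,M_0)/2}\le\exp\Big\{-\frac s{4M_0}\log\Big(1+\frac{M_0s}{V_0}\Big)\Big\}.\tag{11}$$
Take $z_{pq}=\pm a_qb_p$, $M_0=18/\kappa$, $V_0=n\epsilon^2$ and $s=nt$.

*Part 2.* Relabel so that $|b_1|\ge\dots\ge|b_n|$, and put $A_p=a_{\sigma(p)}$. Let $\bar A_{\ge p}$ and $\bar b_{>p}$ be averages over the indicated indices, and let $d_p=b_p-\bar b_{>p}$. Revealing $\sigma(1),\sigma(2),\dots$ gives the martingale decomposition
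$$S:=nZ_\sigma(a,b)=\sum_{p<n}d_p(A_p-\bar A_{\ge p}).$$

The ordering implies $|\bar b_{>p}|\le\|b\|\le1$. For $p\le n/2$ we have $|\bar A_{\ge p}|\le\sqrt2$, so the increment is bounded by $(\|a\|_\infty+2)(\|b\|_\infty+1)\le M$. For $p>n/2$ we have $|b_p|\le\sqrt2$, so $|d_p|\le1+\sqrt2$ and the increment is bounded by $5\|a\|_\infty\le M$.

Bounding conditional variances by second moments gives
$$\langle S\rangle\le Y:=\sum_q\omega_qA_q^2,\qquad\omega_q=\sum_{p\le\min\{q,n-1\}}\frac{d_p^2}{n-p+1}.$$
The updating formula for a centered sum of squares gives $\sum_{p<n}\frac{n-p}{n-p+1}d_p^2=n\|b\|^2$. Consequently
$$\sum_q\omega_q=\sum_{p<n}d_p^2=n\|b\|^2+\omega_n\le2n.$$
Splitting the sum for $\omega_n$ at $n/2$ shows that $\max_q\omega_q=\omega_n\le4+6\log n\le12\log n$.

We may assume $12\log n\le n\xi/2$, since otherwise the claimed bound exceeds $1$ for small $c$. Then $\mathbf EY\le nV-n\xi/2$. Apply (11) to the array $\omega_q(a_r^2-\|a\|^2)$, with $M_0=108\kappa^{-1}\log n$, $V_0=2nM_0$ and $s=n\xi/2$. This gives
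$$P_\sigma(Y>nV)\le e^{-c\xi^2n\kappa/\log n}.$$
Applying (B) to $\pm S$ completes the proof. ∎

### Proof of Lemma 3

If $N=2^{l+1}$, take $\mathcal A=\mathcal F_l$. Within each level $\sum_f|f|\le2$ pointwise, so at most $2(l+1)/\eta$ functions are heavy.

Now let $N=1/\kappa$, and let $\mu$ be the empirical law of the $x_p$. Put the three functions of level $0$ in $\mathcal A$. Group the wavelets according to the value $V\in\{2,1,\frac12,\dots\}$ for which $V/2<v_f+\kappa_n\le V$. Since $V\ge\kappa/2$, there are $O(\log N)$ groups. Fix one of them.

*Step 1: cells.* Cut the line at the quantiles $q_i=\min\{x:\mu(-\infty,x]\ge iV\}$ for $1\le i\le1/V$. Call the cut points and the complementary open intervals *cells*. There are $k\le4/V$ cells, and each open cell has mass at most $V$.

The wavelet $f=\psi(2^j\cdot-m)$ has turning points $s_f=(m-\frac12)2^{-j}$ and $s_f'=(m+\frac12)2^{-j}$. It is monotone on each of the three intervals they determine. Its *type* is the pair $(Q,Q')$ of cells that contain them.

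*Step 2: covering one type.* Write $[x,s]$ for the closed interval between $x$ and $s$, in either order. By monotonicity, for each $x$ there is $s\in\{-\infty,s_f,s_f',\infty\}$ such that $|f-\bar f|\ge|f(x)-\bar f|$ on $[x,s]$. Hence
$$(f(x)-\bar f)^2\le\min\{4,V/\mu[x,s]\}.$$

For a cell $Q$, and for $Q=\{-\infty\}$ or $\{\infty\}$, put $e_Q(x)=\sup_{s\in Q}\min\{4,V/\mu[x,s]\}$. For all $s$ and $r$ we have $\mu\{x\ge s:\mu[s,x]\le r\}\le r$, and similarly on the left. Applying this at the endpoints of $Q$ gives
$$\int e_Q\,d\mu\le4V+2\int_0^1\min\{4,V/r\}\,dr\le CV\log N.$$

Thus the functions $(f-\bar f)/\sqrt{v_f+\kappa_n}$ of a given type have an envelope $F$ with
$$F^2=\frac2V\big(e_{\{-\infty\}}+e_Q+e_{Q'}+e_{\{\infty\}}\big),\qquad\int F^2d\mu\le C\log N.$$
They are piecewise affine with at most six pieces. Their subgraphs are Boolean combinations of boundedly many half-planes, so they have bounded VC index. By (C), each type is covered by $(C\log N/\epsilon)^C$ sets of diameter at most $\epsilon$.

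*Step 3: counting types.* Say that $f$ and $g$ *cross* if $s_f<s_g<s_f'<s_g'$, or if this holds with $f$ and $g$ exchanged. Wavelets of the same scale do not cross.

Suppose $f=\psi(2^j\cdot-m)$ crosses a wavelet of scale $j'<j$. Then a turning point of the latter lies in $(s_f,s_f')$. That point is a multiple of $2^{-j}$, so it equals $m2^{-j}$. A number is a turning point at no more than one scale, and there of two wavelets. Hence $f$ crosses at most two coarser wavelets.

Coloring greedily from coarse to fine splits the wavelets into three classes without crossings. Within a class, the types with $Q\ne Q'$ form a graph on $k$ ordered vertices with no crossing edges. Such a graph is outerplanar and has at most $2k$ edges. Including the types with $Q=Q'$, there are at most $7k\le CN$ types.

*Step 4: counting heavy types.* Put $w=V/\eta^2$ and
$$J=\{x:\mu(-\infty,x]>w\text{ and }\mu[x,\infty)>w\}.$$
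For heavy $f$, the set $D_f=\{x:f(x)\bar f>0\}$ is an open dyadic interval. Its midpoint is one turning point, and the other turning point lies outside it. Chebyshev's inequality gives $\mu(D_f^c)\le w$, so $J\subset D_f$.

Two distinct open dyadic intervals that intersect are nested, and the smaller omits the midpoint of the larger. Hence at most one point of $J$ is a turning point of a heavy wavelet.

The complement of $J$ is a union of two half-lines. It contains $q_i$ only if $iV\le w$ or $iV\ge1-w$, so it meets at most $C\eta^{-2}$ cells. There are therefore at most $C\eta^{-4}$ types that contain a heavy wavelet.

Finally, from each covering set in Step 2, add to $\mathcal A$ one wavelet of the corresponding group and type, if there is one. Summing over the groups gives both bounds. ∎

### Proof of Theorem 2

Fix $\gamma\in(0,1]$ and $\eta\in(0,1)$, and put $\epsilon=\kappa^\gamma$. Take the nets of Lemma 3 for the $x$-sample and the $y$-sample. Let $T_\sigma^0$ be $T_\sigma$ restricted to these nets, and let $R=T_\sigma-T_\sigma^0$. If $N=2^{l+1}$, the nets are the whole dictionary and $R=0$.

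*Step 1: chaining.* We claim that, for $N=1/\kappa$ and $s>0$,
$$P_\sigma(R>s)\le N^{C_\gamma}e^{-c_\gamma\Xi},\qquad\text{where }\Xi=n\kappa s\log(1+z),\quad z=\frac s{\kappa\epsilon}.\tag{12}$$

Let $\epsilon_i=\epsilon^{2^i}$, and let $L\ge0$ be the first index with $\epsilon_L\le s/4$. Approximate $a_f,b_g$ by points $a^i,b^i$ of the $\epsilon_i$-nets. By Cauchy–Schwarz, $|Z_\sigma(a_f,b_g)-Z_\sigma(a^L,b^L)|\le s/2$. Moreover,
$$Z_\sigma(a^L,b^L)-Z_\sigma(a^0,b^0)=\sum_{i<L}\big[Z_\sigma(a^{i+1}-a^i,b^{i+1})+Z_\sigma(a^i,b^{i+1}-b^i)\big].$$
By (3), the same nets and estimates serve for the squared mappings.

At step $i$ there are at most $N^{C_\gamma2^i}$ possible terms. In each, the product of the two norms is at most $2\epsilon_i$, and the product of the two sup norms is at most $18/\kappa$. If every term at every step $i<L$ is at most $s2^{-i-3}$ in absolute value, then $R\le s$.

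We have $\epsilon_i^2\le\epsilon\epsilon_i$ and $2^{-i}/\epsilon_i\ge c_\gamma4^i$. By Lemma 2(1), a given term exceeds its allowance with probability at most
$$2\exp\{-c_\gamma n\kappa s2^{-i}\log(1+4^iz)\}.$$

For $i<L$ we have $s<4\epsilon_i$, so $z<4\kappa^{\gamma2^i-2}$. If $\gamma2^i\ge4$, this gives $4^iz\le C_\gamma$. Otherwise $4^i\le16/\gamma^2$. In both cases $\log(1+4^iz)\ge c_\gamma4^i\log(1+z)$.

A union bound now gives $P_\sigma(R>s)\le\sum_i\Theta^{2^i}$ with $\Theta=N^{C_\gamma}e^{-c_\gamma\Xi}$. Hence $P_\sigma(R>s)\le2\Theta$ if $\Theta\le1/2$, and the same bound is trivial otherwise. This proves (12).

*Step 2: proof of (5).* Take $\gamma=1$. The nets have size at most $N^C$, so Lemma 2(1) gives $P_\sigma(T_\sigma^0\ge t/2)\le N^Ce^{-cnG(t)}$. Apply (12) with $s=t/2$, for which $\Xi\ge nG(t)/4$.

*Step 3: proof of (6).* Choose $\gamma$ and $\eta$ small in terms of $\delta$. Put $r=t/\kappa$ and $s=\eta t$. When $N=1/\kappa$,
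$$\frac\Xi{nG(t)}=\frac{\eta\log(1+\eta rN^\gamma)}{\log(1+r)}\to\infty.$$
For $r\le N^{-\gamma/2}$ this follows from $\frac12\min\{w,1\}\le\log(1+w)\le w$. For larger $r$ it follows from $\log(1+r)=o(\log N)$. Thus $\Xi/\log N\to\infty$, and eventually $P_\sigma(R>\eta t)\le N^{-K}/2$.

By Lemma 3, eventually at most $N^{2-j+\delta}/4$ pairs in the nets have exactly $j$ heavy members. For such a pair put
$$\theta=\frac{\kappa_n}{\sqrt{(v_f+\kappa_n)(v_g+\kappa_n)}}\in(0,1].$$
The denominator is at least $\sqrt{v_fv_g}+\kappa_n$, so $\|a_f\|\|b_g\|\le1-\theta$. Also, $|f-\bar f|$ is at most $2$ for heavy $f$ and at most $1+\eta$ otherwise. Since $n\to\infty$ and $\kappa\to0$, eventually
$$\|a_f\|_\infty\|b_g\|_\infty+\frac{15}{\sqrt\kappa}\le(1+\eta)^3\,\frac{\theta+\eta}{\kappa/2^j}.$$
By (3), both estimates also hold for $a_f^\circ,b_g^\circ$.

Apply Lemma 2(2) at threshold $(1-\eta)t$ with $\xi=\eta^2$. By Lemma 1(3), its first exponent is at least
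$$\frac{(1-\eta)^2}{(1+\eta)^3(1+2\eta)^2}\,nI_{\kappa/2^j}(t)\ge(1-\delta)nI_{\kappa/2^j}(t).$$
A union bound gives the sum in (6).

It remains to sum the second terms of Lemma 2(2). Eventually $nt^2\ge nG(t)\ge1$, and $t\le\kappa^{1-o(1)}$, so $n\ge\kappa^{-3/2}\ge N$. Hence $n\kappa/\log n\ge n^{1/3}/\log n$, which grows faster than $\log N$. These terms therefore total at most $N^{-K}/2$ eventually. ∎

### Proof of Theorem 3

Let $k=\lfloor\alpha(B+1)\rfloor$. Then $k\ge1$ and $k\ge\alpha(B+1)/2$. The test accepts exactly when at least $k$ permuted statistics are at least $T$. Markov's inequality, applied conditionally on the data, gives for every $t>0$
$$P(\text{Type II error})\le P(T\le t)+\frac2\alpha\sup_{\text{samples}}P_\sigma(T_\sigma\ge t).\tag{13}$$
Take $t=\rho/2$ and use Theorem 1 and (5). The same argument applies to WIT, whose permuted statistic is at most $T_\sigma$. ∎

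### A Family of Alternatives

Both lower bounds perturb one cell of a product law and use a truncated second moment. This method is standard; see Kotekal, Chhor, and Gao (2024) for count data.

*Marginals.* For any $k\le\lceil N/4\rceil$ there are points $s_1,\dots,s_k$ and functions $f_1,\dots,f_k\in\mathcal F_l$ with $f_i(s_{i'})=\mathbf 1\{i=i'\}$ and $f_i(1)=0$. For $l=0$, use $\phi$ and the point $0$. Otherwise choose $j\le l-1$ with $2^j\ge k$, and use $\psi(2^j\cdot-m)$ and $(m-\frac12)2^{-j}$ for even $m\in(-2^j,2^j]$.

A *spread* marginal gives mass $p$ to each of these $k$ marked points and the remaining mass to $1$. A *two-point* marginal gives mass $p$ to the marked point $-1/2$ and the rest to $1/2$. On its support, $\psi=2\cdot\mathbf 1_{\{-1/2\}}-1$.

*Perturbations.* Let $P_0$ be a product of two such marginals, with masses $p_1,p_2$. Suppose it has $m$ pairs $e$ of marked points, each of mass $q=p_1p_2$. For $\Delta>0$ set
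$$P_e=\frac{P_0+\Delta\delta_e}{1+\Delta},\qquad z=\frac\Delta q.$$
Under $P_e$, the indicators of the two coordinates of $e$ have
$$\text{covariance }\frac{\Delta(1-p_1)(1-p_2)}{(1+\Delta)^2}\quad\text{and variances at most }p_i+\Delta.\tag{14}$$

The likelihood ratio $L_e=dP_e^n/dP_0^n$ satisfies $\log L_e=K_e\log(1+z)-n\log(1+\Delta)$, where $K_e$ counts the observations at $e$. Using $\log(1+\Delta)\ge\Delta/(1+\Delta)$, we get
$$\mathbf E_e\log L_e\le nqh(z),\qquad\mathrm{Var}_e\log L_e\le nq(1+z)\log^2(1+z)\le Cnqh(z)\log(3+z).\tag{15}$$

Let $\Gamma=0.3m/\alpha$ and $\bar L=m^{-1}\sum_eL_e\mathbf 1\{L_e\le\Gamma\}$. For $e\ne e'$,
$$\mathbf E_0L_eL_{e'}=\big((1+2\Delta)/(1+\Delta)^2\big)^n\le1.$$
Thus $\mathbf E_0\bar L^2\le1+\Gamma/m$. By Cauchy–Schwarz, a level-$\alpha$ test has average power at most $\sqrt{\alpha+0.3}+P_e(L_e>\Gamma)$. The last probability is the same for all $e$. Since $\alpha,\beta\le0.1$, a test with type II error at most $\beta$ at every $P_e$ can exist only if
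$$P_e(L_e>\Gamma)\ge1/4.\tag{16}$$

*Smoothing.* Below we always have $\rho_l(P_e)>\rho$. Replace each coordinate $x$ by $(1-\varepsilon)x+\varepsilon w$, where the $w$ are independent and have a smooth density supported in $(-1,1)$. This preserves independence under $P_0$ and produces Lipschitz densities. For small $\varepsilon$ it also preserves $\rho_l(P_e)>\rho$, by continuity of the mappings. A test for the smoothed laws gives a randomized test for the original ones, so the lower bounds extend to Lipschitz alternatives.

### Proof of Theorem 4

The upper bound on $n^+$ follows from (7).

For the lower bound, take two spread marginals with $k=\lceil N/4\rceil$ and $p_1=p_2=\kappa$, and let $\Delta=4\kappa\rho$. These are valid because $k\kappa<1$. By (14),
$$\rho_l(P_e)\ge\frac{4\kappa\rho\,(0.9)^2}{(1.04)^2\cdot2.4\kappa}>\rho.$$
Suppose some test succeeds with $n$ samples. Here $\log\Gamma\ge\max\{1,c\log(N/\alpha)\}$. By (15), $D:=\mathbf E_e\log L_e\le16nG(\rho)$.

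Pinsker's inequality gives $\mathbf E_e(\log L_e)_-\le\mathbf E_0(1-L_e)_+\le\sqrt{D/2}$. By (16) and Markov's inequality, $\frac14\log\Gamma\le D+\sqrt{D/2}$. Hence $nG(\rho)\ge c\log(N/\alpha)$.

For the second term of (2), note that
$$\mathrm{KL}(P_0\|P_e)=\log(1+\Delta)-q\log(1+z)\le q\min\{z,z^2/2\}\le8\rho\min\{\rho,\kappa\}.$$
The data processing inequality, applied to the decision of the test, gives
$$n\,\mathrm{KL}(P_0\|P_e)\ge0.9\log(1/\beta)-\log2\ge\tfrac12\log(1/\beta).$$
The two lower bounds together prove the theorem. ∎

### Proof of Theorem 5

The assumptions imply $\kappa\to0$, $\rho\to0$ and $\beta=N^{-o(1)}$. By Lemma 1(1), for $j=0,1,2$,
$$n_0I_{\kappa/2^j}(\rho)\ge\max\{\log(N^{2-j}/\alpha),\tfrac12\log N\},\qquad n_0G(\rho)\ge\tfrac12\log N.\tag{17}$$

*Upper bound.* Fix $\zeta\in(0,1)$ and take any sequence $n\ge(1+\zeta)n_0$. Choose $0<\delta\le\zeta/8$ with $(1-\delta)^3(1+\zeta)\ge1+\zeta/2$. Use (13) with $t=(1-\delta)\rho$.

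By (17), bound (6) applies, and each term of its sum is at most $\alpha N^{\delta-\zeta/4}\le\alpha N^{-\zeta/8}$. Since $\log(1/\alpha)=O(\log N)$, we may fix $K$ with $N^{-K}\le\alpha/N$. The second term of (13) is then $o(\beta)$.

For the first term, we have
$$n\rho\min\{\rho,\kappa\}\ge\frac{nG(\rho)}{\log(e+\rho/\kappa)}\ge\frac{\log N}{2\log(e+\rho/\kappa)}.$$
The ratio of the right side to $\log(1/\beta)$ tends to infinity. By Theorem 1, the first term of (13) is also $o(\beta)$. The sequence $n$ was arbitrary and the bounds do not involve $B$, so $\limsup n^+/n_0\le1+\zeta$.

*Lower bound.* Fix $\eta\in(0,1)$. Let $j$ attain the maximum in $n_0$, and put $\kappa'=\kappa/2^j$ and $\Lambda=\log(N^{2-j}/\alpha)$. By (17), $\Lambda\ge\frac12\log N$. By Lemma 1(3), there is $u\in[\eta\kappa'/2,2\kappa'/\eta]$ with
$$u^2h\big(\rho(u+\kappa')/u^2\big)\le(1+2\eta)^2I_{\kappa'}(\rho).$$

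Take $j$ two-point marginals with $p=2^ju/4$. Take $2-j$ spread marginals with $p=2^ju$ and $k=\lfloor\eta N/4\rfloor$, so that $kp\le1/2$. Then $q=u^2$, $m=k^{2-j}$ and $\log\Gamma=\Lambda-O_\eta(1)$.

Set $\Delta=(1+\eta)\rho(u+\kappa')$. On a two-point marginal the mapping $\psi$ is twice an indicator, up to an additive constant. So (14) gives
$$\rho_l(P_e)\ge\frac{2^j\Delta(1-o(1))}{2^j(u+\kappa')+4\Delta}=(1+\eta-o(1))\rho,$$
which eventually exceeds $\rho$. Also $z\le C_\eta\rho/\kappa$ and $qh(z)\le(1+2\eta)^4I_{\kappa'}(\rho)$.

Uniformly over $n\le(1+2\eta)^{-5}n_0$, (15) now yields
$$\mathbf E_e\log L_e\le\frac\Lambda{1+2\eta},\qquad\mathrm{Var}_e\log L_e\le C\Lambda\log(3+z)=o(\Lambda^2).$$
By Chebyshev's inequality, $P_e(L_e>\Gamma)\to0$. Thus (16) eventually fails and no test succeeds, so $\liminf n^*/n_0\ge(1+2\eta)^{-5}$.

Letting $\zeta,\eta\to0$ and using $n^*\le n^+$ completes the proof. ∎

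### Proof of Proposition 1

Let $\theta=5\rho\le1/2$. Let $(S,S')$ equal $(0,0)$ with probability $1-\kappa$, and equal $(s,s')\in\{-1,1\}^2$ with probability $\kappa(1+\theta ss')/4$. Put $x=2^{-l-1}(1+S)$ and $y=2^{-l-1}(1+S')$.

Every $f\in\mathcal F_l$ is affine on $[0,2^{-l}]$. Hence $f(x)$ is a constant plus $\lambda S$, where $|\lambda|\le1/2$ and equality is attained at level $l$. Since $\mathrm{Var}\,S=\mathrm{Var}\,S'=\kappa$ and $\mathrm{Cov}(S,S')=\kappa\theta$, we get $\rho_l(P)=\theta/5=\rho$.

Suppose each of the four nonzero values of $(S,S')$ occurs exactly $\lfloor n\kappa/4\rfloor$ times. Then $\widehat\rho_l=0$, so the p-value is $1$ and WIT accepts. By Stirling's formula, this event has probability
$$\exp\Big\{\frac{n\kappa}2\log(1-\theta^2)+o(n)\Big\}.$$
Finally, $-\frac\kappa2\log(1-\theta^2)\le\frac23\kappa\theta^2\le17\kappa\rho^2$. ∎
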